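# Online Ranking with Unfair Feedback and Human Verification: Conflict Charging and Near-Optimal Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform ranks $K$ items using feedback that may be manipulated, while a human verifier checks this feedback at rate $\mu$. The existing regret bound for this problem, due to Hierarchical Elimination, grows with $\log T$ and with the inverse squares of the quality gaps. We propose Conflict Charging (CC), whose regret is bounded uniformly in the horizon $T$ whenever every position has positive selection probability. With minimum gap $g$ and smallest selection probability $\alpha_K$, its regret is $O((1+1/\mu)\log^3(1/\alpha_K)/g)$. More generally, we determine the minimax regret for every gap profile, position profile and verification rate, up to factors polylogarithmic in $K$ and $1/\alpha_K$. If the unfair probabilities have a known bound $\bar\phi$, random audits multiply the effective verification rate by $1/\bar\phi$, and we prove a corresponding lower bound. Our results also disprove the logarithmic lower bound previously claimed for this model.

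## 1 Introduction

Ranking systems learn from customer reviews, and some reviews are manipulated. Human verification recovers the true feedback, but its capacity is limited. A platform must therefore decide both which items receive customers and which feedback receives the verifier's attention.

Anonymous (n.d.) formulated this problem in continuous time and proposed Hierarchical Elimination (HE). Let $\alpha_1>\dots>\alpha_K$ be the selection probabilities of the positions, $g_j$ the gap between the $j$-th and $(j+1)$-st largest qualities, and $\Delta$ the largest possible regret rate. Their main theorem, whose proof assumes $\mu<\alpha_1$, states that

$$
\mathrm{Reg}(T)=O\Big(\frac{\Delta G\log T}{\mu}+\frac{\Delta}{\alpha_1}\Big),\qquad G=\sum_{j=1}^{K-1}g_j^{-2}. \tag{1}
$$

They also claim that every consistent policy has regret $\Omega(\log T)$.

The bound (1) pays the largest regret rate until the whole order is known. The difficulty in doing better is that the cost of an unresolved comparison depends on the unknown ranks of the items involved. Moreover, an important comparison may be waiting for customers rather than for the verifier.

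Our main contribution is a nearly tight description of these costs by an explicit single-machine scheduling problem.

- **Bounded regret.** In the first-come first-served (FCFS) model of (1), CC achieves the value of this scheduling problem up to a factor $\min\{\log(1/\alpha_K),\log(KT)\}$ (Theorem 1). On every instance with $\mu\le\alpha_1$, this replaces $\log T$ in (1) by that factor divided by $\sqrt K$. The gain can be much larger (Corollary 1).
- **Use of unverified feedback.** With a known bound $\bar\phi$ and out-of-order verification, the verification cost falls by a further factor $\bar\phi$ (Theorem 2).
- **Near-optimality.** A lower bound matches the scheduling value within $O(\log^3K)$ for every gap profile (Theorem 3 and Corollary 2).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms and bounds, and Section 5 concludes. All proofs are in Appendix A.

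## 2 Related Work

The closest work is Anonymous (n.d.). We take from it the model, the use of $\bar\phi$ to bound the bias of unverified feedback, and the idea of choosing unfair feedback that hides a quality difference. Other work on online ranking, including Lagrée et al. (2016) and Lattimore et al. (2018), has no verification queue.

Free observations are known to permit bounded regret. Degenne et al. (2018) show that free observations at frequency $\varepsilon$ essentially replace $\log T$ by $\log(1/\varepsilon)$ in a stochastic bandit. Our factor $\log(1/\alpha_K)$ has the same origin. Decoupled bandits (Avner et al., 2012) also admit time-independent regret (Rouyer & Seldin, 2020; Kim et al., 2025). These results concern the choice of one arm. Here a whole ranking is chosen, and it controls the supply of samples to the verifier.

Limited verification against poisoning is studied by Rangi et al. (2022), and learning with congested human review by Lykouris & Weng (2024). Our audit estimator is the classical difference estimator, also used in prediction-powered inference (Angelopoulos et al., 2023). Related corrections appear in bandits with proxy rewards (Ji et al., 2025; Ma et al., 2026).

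Our algorithm combines optimism (Auer et al., 2002), comparison of confidence intervals across a cut (Kalyanakrishnan et al., 2012), and weighted round robin (Kim & Chwa, 2003; Lassota et al., 2023). The scheduling value comes from Smith's rule (Smith, 1956). The truncated swapping argument in our lower bound follows an idea of Simchowitz et al. (2017).

## 3 Model and Objective

We first describe the system and then define the regret.

### 3.1 Problem Formulation

**Ranking System.** There are $K\ge2$ items with qualities $1\ge\beta_1>\dots>\beta_K\ge0$. We name items by their true ranks, but the policy sees only arbitrary labels. Item $i$ occupies position $\sigma_i(t)$ at time $t$.

**Customer Behavior.** Customers arrive as a unit-rate Poisson process and select position $k$ with probability $\alpha_k$, where $\alpha_1>\dots>\alpha_K\ge0$ and $\sum_k\alpha_k\le1$. Each feedback on item $i$ has a true value $X\sim\mathrm{Ber}(\beta_i)$ and an unfairness flag $F\sim\mathrm{Ber}(\phi_i)$, independent of each other and of the past. The platform immediately sees a displayed value $Y$. It equals $X$ if $F=0$ and is drawn from $\mathrm{Ber}(q_i(t))$ otherwise. The functions $q_i$ are arbitrary and unknown.

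**Human Verification.** Each item has its own queue. One verifier, who may be preempted, has exponential service times of rate $\mu$. A completed verification reveals $X$ and $F$. Queues are FCFS unless stated otherwise.

### 3.2 Policies and Objective

A policy uses the observed history to choose the ranking and the queue in service. Its regret is

$$
\mathrm{Reg}(T)=\mathbb E\int_0^TL(t)\,dt,\qquad L(t)=\sum_i\beta_i(\alpha_i-\alpha_{\sigma_i(t)}).
$$

For a *cut* $j\in[K-1]$, put $g_j=\beta_j-\beta_{j+1}$ and $w_j=\alpha_j-\alpha_{j+1}$. Let $A_j(t)$ be the set of items in the first $j$ positions. The letter $C$ denotes universal positive constants that may change between occurrences.

## 4 Algorithms and Regret Bounds

We present the algorithm, its regret bound, its extension to unverified feedback, and the lower bound.

### 4.1 CC Algorithm

The algorithm has a parameter $\Lambda$ and a sufficiently large universal constant $C_0$. Put $\epsilon_\ell=4^{-\ell}$, $n_0=0$, and $n_\ell=\lceil C_0\Lambda\rceil16^\ell$ for $\ell\ge1$.

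The *level* $\ell_i$ of item $i$ is the largest $\ell$ for which its first $n_\ell$ feedback entries have been verified. Their true mean is $\hat\beta_i$, with $\hat\beta_i=1/2$ at level zero. The item's *radius* is $\rho_i=\epsilon_{\ell_i}$. The item is *waiting* if fewer than $n_{\ell_i+1}$ entries have arrived, and *backlogged* otherwise.

**CC Ranking Policy.** Sort the items by decreasing score $s_i=\hat\beta_i+2\rho_i$.

**CC Scheduling Policy.** Items $i\in A_j$ and $k\notin A_j$ *conflict* at cut $j$ if $\hat\beta_i-\rho_i<\hat\beta_k+\rho_k$. For each cut separately, scan $A_j$ by decreasing radius. Match each item to a conflicting item that is still unmatched, if one exists. Let $\mathcal M_j\subseteq A_j$ be the matched items above the cut, and define the *charge*

$$
\chi_i=\rho_i\sum_{j:\,i\in\mathcal M_j}w_j .
$$

Let $\mathcal B$ be the set of backlogged items. After every arrival or completion, serve $i\in\mathcal B$ with probability

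$$
x_i=\frac1{2|\mathcal B|}+\frac{\chi_i}{2\sum_{k\in\mathcal B}\chi_k}. \tag{2}
$$

Use the uniform distribution if the last denominator is zero, and idle if $\mathcal B$ is empty. The algorithm does not need to know $\mu$.

### 4.2 Regret Analysis

For an interval $I$ of ranks, let $\bar\alpha(I)$ be the mean of $\alpha_k$ over $I$, and put

$$
d_j(I)=\min\{|I\cap[j]|,\,|I\setminus[j]|\},\qquad V(I)=\sum_jw_jd_j(I)=\min_m\sum_{k\in I}|\alpha_k-m|.
$$

Cut $j$ is *inside* $I$ if $d_j(I)>0$.

A *cell* of level $\ell\ge0$ and index $z\in\mathbb Z$ is the interval $Q=[z\epsilon_\ell,(z+1)\epsilon_\ell)$. Write $\epsilon_Q$ for its length and put $I_Q=\{k:\mathrm{dist}(\beta_k,Q)\le10\epsilon_Q\}$. The finitely many cells with $|I_Q|\ge2$ are called *jobs*. Each job has a holding cost, a work requirement and an arrival delay:

$$
c_Q=\epsilon_QV(I_Q),\qquad p_Q=\frac{|I_Q|}{\epsilon_Q^2},\qquad a_Q=\frac1{\epsilon_Q^2\,\bar\alpha(I_Q)} .
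$$

These represent the regret rate from confusing the items of $I_Q$, the number of samples needed to refine their estimates, and the time their positions take to supply those samples. Summing over jobs, define

$$
\mathcal E=\sum_Qc_Qa_Q,\qquad \mathcal S=\sum_{Q,Q'}\min\{c_Qp_{Q'},\,c_{Q'}p_Q\}.
$$

By Smith's rule, $\mathcal S$ is within a factor two of the least total weighted completion time of these jobs on one machine.

**Theorem 1.** *Let $T\in[1,\infty]$, and let $\Lambda\ge\min\{\log(1/\alpha_K),\log(KT)\}$ be finite. On every instance, CC satisfies*

$$
\mathrm{Reg}(T)\le C\Lambda\Big(\mathcal E+\frac{\mathcal S}{\mu}\Big).
$$

*In particular, if $\alpha_K>0$, the choice $\Lambda=\log(1/\alpha_K)$ gives bounded regret without knowledge of the horizon.*

The proof has four steps. We first assign a fixed fraction of the charges to jobs without exceeding their holding costs. We then bound the charges of waiting items through $\mathcal E$, and those of backlogged items through $\mathcal S$. Finally, we show that a fixed confidence parameter suffices for all time.

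**Corollary 1.** *Under the conditions of Theorem 1:*

*(a) If $\mu\le\alpha_1$, then*
$$\mathrm{Reg}(T)\le C\,\frac{\Lambda}{\sqrt K}\cdot\frac{\Delta G}{\mu}.$$
*This also holds if (2) is replaced by the uniform distribution on $\mathcal B$.*

*(b) If $\alpha_K>0$ and $g=\min_jg_j$, then*
$$\mathrm{Reg}(T)\le C\,\frac{\Lambda\log K}{g}\Big(\log\frac{\alpha_1}{\alpha_K}+\frac{\log K}{\mu}\Big).$$

The uniform variant with $\Lambda=\log(KT)$ needs no knowledge of $\alpha$, just like HE. To illustrate (b), take $g_j=1/K$, probabilities $\alpha_k\propto1/k$ summing to one, and $\mu<\alpha_1$. The bound (1) has order $K^3\log T/\mu$, whereas ours has order $K\log^3K/\mu$.

### 4.3 Utilizing the Unverified Feedback

Suppose a bound $\bar\phi\in(0,1]$ on all $\phi_i$ is known. Call a level $\ell\ge1$ *fine* if $\epsilon_\ell<2\bar\phi$, and *coarse* otherwise. Let $\tilde\beta_{i,\ell}$ be the mean of the first $n_\ell$ displayed values of item $i$. Let $r_i$ be the largest $r$ for which $n_r$ of its entries have arrived.

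An item at level $\ell-1$ waits until $n_\ell$ entries have arrived. If $\ell$ is coarse, it then advances immediately. Otherwise it is backlogged until it has formed an estimate $\check\beta_{i,\ell}$, and then advances. We consider two ways of forming this estimate, each with an associated factor $\kappa$.

- **FCFS ($\kappa=1$).** Verify the first $n_\ell$ entries and average their true values.
- **Random audit ($\kappa=\bar\phi$).** Draw $\lceil\bar\phi n_\ell\rceil$ of the first $n_\ell$ entries uniformly with replacement and verify each draw. Add their average of $X-Y$ to $\tilde\beta_{i,\ell}$.

At a coarse level, set $\hat\beta_i=\tilde\beta_{i,r_i}$. At a fine level, let $\hat\beta_i$ be the projection of $\check\beta_{i,\ell_i}$ onto $[\tilde\beta_{i,r_i}-2\bar\phi,\tilde\beta_{i,r_i}+2\bar\phi]\cap[0,1]$. The rest of CC is unchanged.

Let $\mathcal S_x$ denote the sum $\mathcal S$ restricted to jobs of length at most $32x$.

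**Theorem 2.** *For $T$ and $\Lambda$ as in Theorem 1, these two policies satisfy*

$$
\mathrm{Reg}(T)\le C\Lambda\Big(\mathcal E+\frac{\kappa\,\mathcal S_{\bar\phi}}{\mu}\Big).
$$

The bi-criteria rule of Anonymous (n.d.) benefits from unverified feedback for gaps exceeding a multiple of $\bar\phi$. Our restriction to $\mathcal S_{\bar\phi}$ has the same effect, with a larger threshold constant. Random audits also help for arbitrarily small gaps and time-varying manipulation, because $X-Y$ vanishes on fair feedback. They do require leaving the FCFS order.

### 4.4 Lower Bound

Theorem 3 of Anonymous (n.d.) asserts a positive lower bound on $\liminf_T\mathrm{Reg}(T)/\log T$ for consistent policies. This is false when $\alpha_K>0$, since CC has bounded regret on every instance. The last step of that proof charges regret for all the time spent collecting samples. However, samples can be collected while the optimal ranking is displayed.

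To state a valid lower bound, fix $\beta$. Let $\mathcal I(\beta,\bar\phi)$ contain all instances, under any labeling, whose $j$-th gap is at least $10^{-4}g_j$ for every $j$ and whose unfair probabilities are at most $\bar\phi$. Below, $\mathcal E$ and $\mathcal S$ are computed from $\beta$.

**Theorem 3.** *Let $T\ge K\max_Qa_Q+(\bar\phi/\mu)\sum_Qp_Q$. For every policy, with any service order, some instance in $\mathcal I(\beta,\bar\phi)$ with time-independent $q_i$ satisfies*

$$
\mathrm{Reg}(T)\ge\frac1C\Big(\frac{\mathcal E}{\log^2K}+\frac{\bar\phi\,\mathcal S_{\bar\phi}}{\mu\log^3K}\Big).
$$

**Corollary 2.** *If $\alpha_K>0$, then in the FCFS model*

$$
\frac{\mathcal E+\mathcal S/\mu}{C\log^3K}\le\inf_{\text{policies}}\ \sup_{\mathcal I(\beta,1)}\mathrm{Reg}(\infty)\le C\log\frac1{\alpha_K}\,\Big(\mathcal E+\frac{\mathcal S}{\mu}\Big).
$$

*CC attains the upper bound for all $\beta$ simultaneously. With random audits, its regret on $\mathcal I(\beta,\bar\phi)$ is at most $C\log(1/\alpha_K)(\mathcal E+\bar\phi\,\mathcal S_{C\bar\phi}/\mu)$.*

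The factor $\log(1/\alpha_K)$ cannot be removed in general, even for two items (Appendix A.6).

## 5 Conclusion

Ranking with one verifier admits bounded regret whenever all positions receive customers. Up to logarithmic factors independent of the horizon, the gaps and the verification rate, the minimax regret is an arrival cost plus a weighted completion time. It remains open to close these logarithmic gaps, to decide whether FCFS service can achieve the factor $\bar\phi$ of random audits, and to extend the characterization to heterogeneous verifiers.

## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under review, n.d.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

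O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. *UAI*, 2018.

W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

C. Kim, J. Lee, and M. Oh. Follow-the-perturbed-leader for decoupled bandits: Best-of-both-worlds and practicality. arXiv:2510.12152, 2025.

J.-H. Kim and K.-Y. Chwa. Non-clairvoyant scheduling for weighted flow time. *Information Processing Letters*, 87, 2003.

P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. *NeurIPS*, 2016.

A. Lassota, A. Lindermayr, N. Megow, and J. Schlöter. Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863, 2023.

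T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

T. Lykouris and W. Weng. Learning to defer in congested systems: The speed-accuracy interplay. arXiv:2402.12237, 2024.

T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

C. Rouyer and Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3, 1956.

## A Proofs

Theorem 1 is the FCFS case of Theorem 2 with $\bar\phi=1$. We therefore reset $p_Q=0$ when $\epsilon_Q>32\bar\phi$, and write $\mathcal S$ for $\mathcal S_{\bar\phi}$.

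### A.1 Preliminaries

Summation by parts gives

$$
L=\sum_jw_jL_j=\sum_hg_hD_h, \tag{3}
$$

where

$$
L_j=\sum_{k\le j}\beta_k-\sum_{i\in A_j}\beta_i,\qquad D_h=\sum_{i\le h}(\alpha_i-\alpha_{\sigma_i})=\sum_jw_jN_{j,h},
$$

and $N_{j,h}=\min\{j,h\}-|A_j\cap[h]|\ge0$. Put $D_0=0$.

At each cut, fix a bijection between $A_j\setminus[j]$ and $[j]\setminus A_j$. We call its pairs *error pairs*. Their quality differences are at least $g_j$ and sum to $L_j$. We also use repeatedly that each item belongs to at most 22 sets $I_Q$ per level.

**Lemma 1.** *Let $I\subseteq J$ be intervals of ranks with $|I|\ge2$.*

*(a) $\sum_{k\in I}(\bar\alpha(I)-\alpha_k)_+\le V(I)\le|I|(\bar\alpha(I)-\alpha_K)$, and $d_j(I)\alpha_j\le|I|\bar\alpha(I)$.*

*(b) $V(I)\le V(J)$, and $V(I)/\bar\alpha(I)\le2V(J)/\bar\alpha(J)$.*

*(c) $w_j/(\alpha_jg_j)\le C\mathcal E$. If $g_j\le80\bar\phi$, then also $w_j/g_j\le C\mathcal S$.*

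*Proof.* (a) Let $m$ be a median of $(\alpha_k)_{k\in I}$. The first sum equals $\frac12\sum_{k\in I}|\alpha_k-\bar\alpha(I)|$, which is at most $\frac12(V(I)+|I||m-\bar\alpha(I)|)\le V(I)$. Taking $m=\alpha_K$ in the formula for $V$ gives the upper bound. Finally, at least $d_j(I)$ ranks in $I$ have $\alpha_k\ge\alpha_j$.

(b) Each $d_j$ is monotone under inclusion. This proves the first claim, and the second when $\bar\alpha(I)\ge\bar\alpha(J)/2$. Otherwise,

$$
\frac{V(I)}{\bar\alpha(I)}\le|I|\le\frac2{\bar\alpha(J)}\sum_{k\in I}(\bar\alpha(J)-\alpha_k)_+, \tag{4}
$$

and we apply (a) to $J$.

(c) Take the cell containing $\beta_j$ with $g_j/10\le\epsilon_Q<0.4g_j$. Then $\{j,j+1\}\subseteq I_Q$, so (b) gives $c_Qa_Q\ge w_j/(2\alpha_j\epsilon_Q)$. If $g_j\le80\bar\phi$, then $\mathcal S\ge c_Qp_Q\ge w_j/\epsilon_Q$. ∎

For a finite family of nonnegative pairs $(c_Q,p_Q)$, write

$$
S(c,p)=\sum_{Q,Q'}\min\{c_Qp_{Q'},c_{Q'}p_Q\},\qquad P(\lambda)=\sum_Q\min\{p_Q,c_Q/\lambda\}.
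$$

Norms below are in $L^2(0,\infty)$.

**Lemma 2.** *(a) $S(c,p)\le\|P\|^2\le4S(c,p)$, and $\sqrt S$ is subadditive under unions of families.*

*(b) The region $\{(\tau,v)\in(0,\infty)^2:\tau\le P(v/\tau)\}$ has area $\|P\|^2/2$.*

*(c) Let $0\le u_Q(t)\le c_Q$ and $u=\sum_Qu_Q>0$ on a set $\mathcal T$ of finite measure. If $\int_{\mathcal T}u_Q/u\le p_Q$ for all $Q$, then $\int_{\mathcal T}u\le2S(c,p)$.*

*Proof.* (a) Let $P_0(\lambda)=\sum_Qp_Q\mathbf 1\{c_Q>\lambda p_Q\}$. Expanding the square gives $\|P_0\|^2=S(c,p)$, which proves subadditivity. Moreover, $P(\lambda)=\lambda^{-1}\int_0^\lambda P_0\ge P_0(\lambda)$. Hardy's inequality states that this averaging operator has $L^2$ norm at most two.

(b) Substitute $v=\lambda\tau$, with Jacobian $\tau$.

(c) Suppose $0<\tau\le|\{u>v\}|$. Integrating $\sum_Qu_Q/u=1$ over a subset of $\{u>v\}$ of measure $\tau$ gives

$$
\tau\le\sum_Q\min\{p_Q,c_Q\tau/v\}=P(v/\tau).
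$$

Such pairs $(\tau,v)$ form a region of area $\int_{\mathcal T}u$. Apply (b) and (a). ∎

### A.2 Proof of Theorems 1 and 2

We may assume $T<\infty$, by monotone convergence. Note that $\Lambda\ge\log K$.

Let $M_\ell$ be the total number of verifications an item needs to reach level $\ell$. It is zero unless $\ell$ is fine. At fine levels, $\bar\phi n_\ell\ge C_0\Lambda/(2\epsilon_\ell)\ge1$, so

$$
\frac{C_0\Lambda}{2\epsilon_\ell}\le\kappa n_\ell\le M_\ell\le3\kappa n_\ell. \tag{5}
$$

Put $x_i=0$ for waiting items. All queues have the same service rate, so completions for item $i$ have intensity $\mu x_i$. We may therefore generate its arrivals and completions from independent unit Poisson processes, run on the clocks

$$
e_i(t)=\int_0^t\alpha_{\sigma_i(s)}\,ds\qquad\text{and}\qquad\mu\int_0^tx_i(s)\,ds.
$$

Let $\xi_{i,\ell}$ be the $n_\ell$-th point of the first process and $\eta_{i,\ell}$ the $M_\ell$-th point of the second. These are Gamma variables with means $n_\ell$ and $M_\ell$, with $\eta_{i,\ell}=0$ if $M_\ell=0$.

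Call a time *good* if $|\hat\beta_i-\beta_i|\le\rho_i$ for all $i$, and *bad* otherwise. Put $H=\sum_i\chi_i$ and $I_Q^\circ=\{k:\mathrm{dist}(\beta_k,Q)\le8\epsilon_Q\}$.

**Lemma 3.** *At a good time, $L\le6H$. There are also numbers $y_{i,Q}\ge0$, nonzero only when $i\in I_Q^\circ$ and $\rho_i=\epsilon_Q$, such that*

$$
\sum_Qy_{i,Q}\le\chi_i,\qquad\sum_iy_{i,Q}\le c_Q,\qquad\sum_{i,Q}y_{i,Q}\ge\tfrac23H,\qquad y_{i,Q}\le\epsilon_Q\sum_{j:\beta_j\in Q}w_j .
$$

*Proof.* At a good time, $\beta_i+\rho_i\le s_i\le\beta_i+3\rho_i$. Fix a cut $j$. An error pair $(i,k)$ with $i\in A_j$ is a conflict, and $\beta_k-\beta_i\le s_i-\beta_i\le3\rho_i$. Either $i$ is matched, or $k$ was matched earlier to an item of radius at least $\rho_i$. Each matched pair accounts for at most two error pairs. Hence $L_j\le6\sum_{i\in\mathcal M_j}\rho_i$, and $L\le6H$.

Let $\theta$ be the score in position $j$. A conflict $(i,k)$ satisfies $s_i-3\rho_i<s_k-\rho_k$ and $s_k\le\theta\le s_i$. Thus $\rho_k<3\rho_i$, and so $\rho_k\le\rho_i$ because radii are powers of four. It follows that

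$$
\beta_i,\beta_k\in[\theta-6\rho_i,\ \theta+2\rho_i]. \tag{6}
$$

Fix a radius $\epsilon$. Suppose $\mathcal M_j$ has $d$ items of this radius and $d^+$ of larger radius, and that $d'=d-d^+>0$.

Every item of quality above $\theta+2\epsilon$ lies in $A_j$ and is not one of those $d$ items. Therefore $\beta_{j-d'+1}\le\beta_{j-d+1}\le\theta+2\epsilon$.

An item in $A_j$ of quality below $\theta-6\epsilon$ has radius larger than $\epsilon$. By (6), it conflicts with the partners of those $d$ items. These partners were unmatched when it was scanned, so it belongs to $\mathcal M_j$. There are thus at most $d^+$ such items. Counting the rest of $A_j$ and the $d$ partners gives $\beta_{j+d'}\ge\theta-6\epsilon$.

Let $Q$ be the cell of length $\epsilon$ containing $\beta_j$. We have shown that $I_Q^\circ$ contains those $d$ items and the ranks $j-d'+1,\dots,j+d'$. In particular, $d'\le d_j(I_Q)$. For $d'$ of the $d$ items, add $w_j\epsilon$ to $y_{i,Q}$.

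Doing this for all $j$ and $\epsilon$ gives the three upper bounds. The charge left unassigned at cut $j$ is at most

$$
w_j\sum_{i\in\mathcal M_j}\sum_{\ell>\ell_i}\epsilon_\ell=\frac{w_j}3\sum_{i\in\mathcal M_j}\rho_i .
$$

Summing over $j$ proves the remaining inequality. ∎

Let $f_Q$ and $u_Q$ be the sums of $y_{i,Q}$ over waiting and backlogged items, respectively. Set both to zero at bad times, and put $f=\sum_Qf_Q$ and $u=\sum_Qu_Q$.

**Lemma 4 (waiting items).** $\mathbb E\int_0^Tf\le C\Lambda\mathcal E+\mathrm{Reg}(T)/36$.

*Proof.* We first bound the exposure that a job's items can lose under any ranking. Fix $Q$ and write $\bar\alpha=\bar\alpha(I_Q)$. Let $z_{j,Q}$ count the error pairs at cut $j$ whose better item is in $I_Q^\circ$ and whose worse item is outside $I_Q$. Then

$$
|I_Q^\circ\setminus A_j|\le|I_Q\setminus[j]|+z_{j,Q}.
$$

To see this, map an item on the left to itself if its rank exceeds $j$, and to its error partner otherwise. This map is injective, its images have rank greater than $j$, and $z_{j,Q}$ of them lie outside $I_Q$.

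Multiply by $(\bar\alpha-\alpha_{j+1})_+-(\bar\alpha-\alpha_j)_+\in[0,w_j]$ and sum over $j$. With $z_Q=\sum_jw_jz_{j,Q}$, Lemma 1(a) gives

$$
\sum_{i\in I_Q^\circ}(\bar\alpha-\alpha_{\sigma_i})_+\le V(I_Q)+z_Q. \tag{7}
$$

An error pair with quality difference $v$ is counted only when $\epsilon_Q<v/2$, and in at most 18 cells per level. Summing the geometric series gives

$$
\sum_Q\epsilon_Qz_Q\le12L. \tag{8}
$$

Now let $Q$ have level $\ell$. Put $\xi=\max_i\xi_{i,\ell+1}$ and $t_Q=433\xi/\bar\alpha$. The integral of $f_Q$ before $t_Q$ is at most $c_Qt_Q$.

Suppose $t_Q<T$, and call $i\in I_Q^\circ$ *late* if $e_i(t_Q)<\xi$. An item contributes to $f_Q$ only while $e_i<\xi$, and at rate at most $\chi_i\le\epsilon_Q\alpha_{\sigma_i}$. Hence only late items contribute after $t_Q$, each at most $\epsilon_Q\xi$ in total. Every late item also satisfies $\int_0^{t_Q}(\bar\alpha-\alpha_{\sigma_i})_+\ge432\xi$. By (7),

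$$
\int_0^Tf_Q\le2c_Qt_Q+\frac{\epsilon_Q}{432}\int_0^Tz_Q .
$$

This inequality is immediate if $t_Q\ge T$. Finally, $\mathbb Ee^{\xi/2}\le K2^{n_{\ell+1}}$, so Jensen's inequality gives $\mathbb Et_Q\le C\Lambda a_Q$. Sum over $Q$ and use (8). ∎

**Lemma 5 (backlogged items).** *For $\mathcal T=\{t\le T:u>f\}$, we have $\mathbb E\int_{\mathcal T}u\le C\Lambda\kappa\mathcal S/\mu$.*

*Proof.* On $\mathcal T$ we have $u\ge H/3$. Thus every backlogged item has $x_i\ge\chi_i/(2H)\ge\chi_i/(6u)$. While an item is at level $\ell$, its verification clock is at most $\eta_{i,\ell+1}$. For a job of level $\ell$, it follows that

$$
\int_{\mathcal T}\frac{u_Q}u\le\tilde p_Q:=\frac6\mu\sum_{i\in I_Q}\eta_{i,\ell+1}.
$$

Lemma 2(c) gives $\int_{\mathcal T}u\le2S(c,\tilde p)$ on every sample path.

If $\ell+1$ is coarse, then $\tilde p_Q=0$. Otherwise $\epsilon_Q<8\bar\phi$, and (5) gives $\mathbb E\tilde p_Q\le C\Lambda\kappa p_Q/\mu$. The function $S(c,\cdot)$ is concave, nondecreasing and homogeneous of degree one. Jensen's inequality finishes the proof. ∎

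**Lemma 6 (bad times).** $\mathbb E\int_0^TL\,\mathbf 1\{t\text{ is bad}\}\,dt\le C\Lambda(\mathcal E+\kappa\mathcal S/\mu)$.

*Proof.* Put $\delta=e^{-C_0\Lambda/40}$ and $W_{i,0}=1$. For $\ell\ge1$, let $W_{i,\ell}$ be the least $v\ge1$ for which

$$
|\tilde\beta_{i,\ell}-\beta_i|\le\bar\phi+v\epsilon_\ell/2\qquad\text{and}\qquad|\check\beta_{i,\ell}-\beta_i|\le v\epsilon_\ell .
$$

An estimate that is never formed imposes no condition. We claim that

$$
\mathbb P(W_{i,\ell}>v)\le\delta^v\qquad(v\ge1). \tag{9}
$$

Let bars denote averages over the first $n_\ell$ entries. By Hoeffding's inequality, $|\bar X-\beta_i|\le v\epsilon_\ell/4$ and $\bar F\le\bar\phi+v\epsilon_\ell/4$, except with probability $3e^{-C_0\Lambda v/8}$. Since $|X-Y|\le F$, this handles the displayed mean and the FCFS estimate.

For an audit, condition on entries satisfying these bounds. Each sampled $X-Y$ lies in $[-1,1]$ and has variance at most $\bar F\le1.5v\bar\phi$. Bernstein's inequality bounds the probability that $|\check\beta_{i,\ell}-\bar X|>v\epsilon_\ell/2$ by

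$$
2\exp\Big(-\frac{\bar\phi n_\ell v^2\epsilon_\ell^2/4}{3v\bar\phi+2v\epsilon_\ell/3}\Big)\le2e^{-C_0\Lambda v/20}.
$$

This proves (9) for large $C_0$.

If $W_{i,\ell_i}=W_{i,r_i}=1$ for all $i$, the time is good. Indeed, $r_i\ge\ell_i$, so a coarse estimate has error at most $\bar\phi+\rho_i/2\le\rho_i$. At a fine level, the projection interval contains $\beta_i$. The level-zero interval is always valid.

*Case 1: $\Lambda\ge\log(KT)$.* Put $k=\lceil\Lambda\rceil$. The probability of at least $n_k$ arrivals by time $T$ is at most $T/16^k$. Hence a bad time occurs before $T$ with probability at most $T/16^k+Kk\delta\le2/(K^2T)$. Lemma 1(c) gives $L\le K^2\max_jw_j\le CK^2\mathcal E$, which proves the claim.

*Case 2: $\Lambda\ge\log(1/\alpha_K)$.* We show that only $O(\log(1/\alpha_K))$ levels are likely at a given time. An item's arrival clock runs at rate at least $\alpha_K$. While it is backlogged, its verification clock runs at rate at least $\mu/(2K)$. It therefore reaches level $\ell$ at a time between

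$$
\max\{\xi_{i,\ell},\eta_{i,\ell}/\mu\}\qquad\text{and}\qquad\xi_{i,\ell}/\alpha_K+2K\eta_{i,\ell}/\mu .
$$

A sum of $n$ unit exponentials lies in $[n/2,2n]$ except with probability $2e^{-0.19n}$. Put $b_\ell=n_\ell+M_\ell/\mu$. By (5) and $K\le1/\alpha_K$, level $\ell\ge1$ is reached during $[b_\ell/4,4b_\ell/\alpha_K]$ except with probability $2\delta^{1/\epsilon_\ell}$. Also, $b_{\ell+1}\ge5b_\ell$.

Let $\ell(t)$ be the largest $\ell\ge0$ with $4b_\ell/\alpha_K\le t$, and put $k=\lceil\log_5(16/\alpha_K)\rceil$. Then

$$
\mathbb P(\ell_i(t)<\ell(t))\le2\delta^{1/\epsilon_{\ell(t)}},\qquad\mathbb P(\ell_i(t)>\ell(t)+k)\le2\delta. \tag{10}
$$

The same bounds hold for $r_i(t)$, with $r(t)$ defined using $n_\ell$ in place of $b_\ell$. Together with (9), they give

$$
\mathbb P(t\text{ is bad})\le2K(k+5)\delta\le\alpha_K^8
$$

for large $C_0$.

Next we bound the size of an error. Put $Z_{i,\ell}=\sup_{m\ge\ell}W_{i,m}\epsilon_m$, and define

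$$
U=\max_i\min\{3,4Z_{i,\ell_i(t)}\},\qquad U'=\max_i\min\{3,4Z_{i,r_i(t)}\}.
$$

By (9), $\mathbb EZ_{i,\ell}^6\le\sum_{m\ge\ell}\epsilon_m^6\,\mathbb EW_{i,m}^6\le C\epsilon_\ell^6$. The first bound in (10) then gives $\mathbb EU^6\le CK\epsilon_{\ell(t)}^6$. Similarly, $\mathbb E(U')^6\le CK\epsilon_{r(t)}^6$.

The score error $\zeta=\max_i|s_i-\beta_i|\le3$ satisfies

$$
\zeta\le U\qquad\text{and}\qquad\zeta\le20\bar\phi+U'.
$$

For the first inequality, the estimation error is at most $1.5Z_{i,\ell_i}$, including the effect of projection, and $\rho_i\le Z_{i,\ell_i}$. For the second, a positive level has estimation error at most $3\bar\phi+Z_{i,r_i}/2$, and $\rho_i\le\max\{\epsilon_{r_i},8\bar\phi\}$. At level zero the score error is at most $2.5$, and either $r_i=0$ or $\bar\phi>1/8$.

Every error pair has quality difference at most $2\zeta$. Thus

$$
L_j\le K\zeta\mathbf 1\{2\zeta\ge g_j\}\le CK\min\{U,U^3/g_j^2\}.
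$$

If $g_j>80\bar\phi$, then $2\zeta\ge g_j$ implies $\zeta\le2U'$, so the same bound holds with $U'$. Cauchy–Schwarz gives

$$
\mathbb E[L_j\mathbf 1\{t\text{ is bad}\}]\le CK^{3/2}\alpha_K^4\min\{\epsilon,\epsilon^3/g_j^2\},
$$

where we take $\epsilon=\epsilon_{r(t)}$ if $g_j>80\bar\phi$, and $\epsilon=\epsilon_{\ell(t)}$ otherwise.

The set $\{t:\ell(t)=\ell\}$ has length at most $C\Lambda(1+\kappa/\mu)/(\alpha_K\epsilon_\ell^2)$. The same holds for $r(t)$ without the term $\kappa/\mu$. Since $\sum_\ell\min\{1/\epsilon_\ell,\epsilon_\ell/g_j^2\}\le C/g_j$, the regret at bad times is at most

$$
C\Lambda K^{3/2}\alpha_K^3\sum_j\frac{w_j}{g_j}\Big(1+\frac\kappa\mu\mathbf 1\{g_j\le80\bar\phi\}\Big).
$$

Apply Lemma 1(c) and $\alpha_K\le1/K$. ∎

At good times, Lemma 3 gives $L\le9(f+u)\le18f+18u\mathbf 1_{\mathcal T}$. Lemmas 4–6 therefore imply

$$
\mathrm{Reg}(T)\le C\Lambda(\mathcal E+\kappa\mathcal S/\mu)+\tfrac12\mathrm{Reg}(T).
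$$

Rearranging proves both theorems. ∎

### A.3 Proof of Corollary 1

(a) By Hölder's inequality, any $d$ of the gaps sum to at least $d^{3/2}G^{-1/2}$. Thus $|I_Q|>d$ forces $21\epsilon_Q\ge d^{3/2}G^{-1/2}$. Using $|I_Q|\le2\sum_{d\ge1}\mathbf 1\{|I_Q|>d\}$, we obtain, for each $j$,

$$
\sum_{Q:\,j\in I_Q}\frac{|I_Q|}{\epsilon_Q}\le C\sqrt G\sum_{d\ge1}d^{-3/2}\le C\sqrt G. \tag{11}
$$

Put $w=\alpha_1-\alpha_K$. Jobs of length at least $\epsilon$ have total work at most $CK/\epsilon^2$. Bound each term of $\mathcal S$ using the holding cost of its finer job. By (11),

$$
\mathcal S\le CK\sum_QV(I_Q)/\epsilon_Q\le CKw\sqrt G.
$$

The size of $I_Q$ is at most twice the number of cuts inside it. Lemma 1(a) therefore gives

$$
\mathcal E\le\frac w{\alpha_1}\sum_Q\frac{|I_Q|}{\epsilon_Q}\le\frac{Cw}{\alpha_1}\sum_j\frac1{g_j}\le\frac{Cw\sqrt{KG}}{\alpha_1}.
$$

Exchanging the best and worst items shows that $\Delta\ge w\sum_jg_j\ge w(K-1)^{3/2}G^{-1/2}$. Hence $\mathcal S\le C\Delta G/\sqrt K$ and $\mathcal E\le C\Delta G/(K\alpha_1)$, as required.

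Under uniform service, Lemmas 3, 4 and 6 are unchanged. An item spends expected time at most $CK\Lambda/(\mu\epsilon_\ell^2)$ backlogged at level $\ell$. The last inequality of Lemma 3 and (11) give $\mathbb E\int u\le C\Lambda Kw\sqrt G/\mu$. This replaces Lemma 5.

(b) Jobs of length $\epsilon$ exist only if $\epsilon\ge g/21$, and they have $|I_Q|\le n(\epsilon):=\min\{K,42\epsilon/g\}$. Order these jobs by $\max I_Q$. Their own scheduling sum is at most

$$
\frac C\epsilon\sum_{Q:\epsilon_Q=\epsilon}V(I_Q)\max I_Q\le\frac{Cn(\epsilon)}\epsilon\sum_jjw_j\le\frac{Cn(\epsilon)}\epsilon .
$$

Here we used $d_j(I_Q)\max I_Q\le2jn(\epsilon)$ and $\sum_jjw_j\le1$. By Lemma 1(a), their contribution to $\mathcal E$ is at most

$$
\frac{Cn(\epsilon)}\epsilon\sum_j\frac{w_j}{\alpha_j}\le\frac{Cn(\epsilon)}\epsilon\log\frac{\alpha_1}{\alpha_K}.
$$

The ratio $n(\epsilon)/\epsilon$ is at most $42/g$ on the $O(\log K)$ finest levels and decreases geometrically on the others. Summing, and using Lemma 2(a), gives $\mathcal S\le C\log^2K/g$ and $\mathcal E\le C\log K\log(\alpha_1/\alpha_K)/g$. ∎

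### A.4 Proof of Theorem 3

We prove the two terms separately, possibly with different instances. Taking the larger gives the theorem.

**Step 1: Discarding negligible cuts.** Extend each $I_Q$ in both directions across gaps smaller than $\epsilon_Q/K$, for as long as possible. Call the resulting interval the *block* $J_Q$. Its qualities lie within $11\epsilon_Q$ of $Q$, and the gaps bordering it are at least $\epsilon_Q/K$. Put $a'_Q=1/(\epsilon_Q^2\bar\alpha(J_Q))\le Ka_Q$.

Let $\gamma=\gamma_0K^{-4}$ for a small universal $\gamma_0\in(0,1]$. Write $\epsilon_QV(J_Q)=c_Q^\sharp+c_Q^\flat$, where $c_Q^\flat$ collects the terms with $g_j<\gamma\epsilon_Q$. Define $P^\sharp$ and $P^\flat$ from these costs and the works $p_Q$.

A cut is inside at most 24 blocks per level. Summing over levels with $\epsilon_Q>g_j/\gamma$ and using Lemma 1 gives

$$
\sum_Qc_Q^\flat a'_Q\le CK\gamma\sum_j\frac{w_j}{\alpha_jg_j}\le CK^2\gamma\,\mathcal E
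$$

and

$$
\|P^\flat\|\le\sum_Q\sqrt{2c_Q^\flat p_Q}\le CK\sum_{j:\,g_j\le80\bar\phi}\sqrt{\gamma w_j/g_j}\le CK^2\sqrt{\gamma\mathcal S}.
$$

Lemma 1(b) gives $\sum_Q(c_Q^\sharp+c_Q^\flat)a'_Q\ge\mathcal E/2$ and $P\le P^\sharp+P^\flat$. For small $\gamma_0$, therefore,

$$
\sum_Qc_Q^\sharp a'_Q\ge\mathcal E/4,\qquad\|P^\sharp\|\ge\sqrt{\mathcal S}/2. \tag{12}
$$

Let $R=\lceil\log_4(24/\gamma)\rceil\le C\log K$. Divide the jobs with $c_Q^\sharp>0$ into $24R$ classes, by level modulo $R$ and index modulo 24.

Within a class, blocks of the same level are disjoint. A block finer than $J_Q$ has diameter less than $\gamma\epsilon_Q$, so it cannot cross a border of $J_Q$. Thus any two blocks of a class are nested or disjoint.

**Step 2: Constructing an instance.** Let $\mathcal F$ be a subset of one class, and fix $Q\in\mathcal F$. Call a cut $j$ inside $J_Q$ *upper* if $|J_Q\cap[j]|\le|J_Q|/2$, and *lower* otherwise. Group the cuts contributing to $c_Q^\sharp$ by this type and by $\lfloor\log_2d_j(J_Q)\rfloor$. There are at most $2\log_2K$ groups.

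Choose the group $\mathcal G_Q$ with the largest contribution. Let $j_Q$ minimize $d_j(J_Q)$ in this group, and call the minimum $d_Q$. Then

$$
\epsilon_Qd_Q\sum_{j\in\mathcal G_Q}w_j\ge\frac{c_Q^\sharp}{4\log_2K}. \tag{13}
$$

For every $Q\in\mathcal F$, add $\epsilon_Q$ to the gap at $j_Q$. Also add it to the gap at $h_Q=\min J_Q-1$, if $h_Q>0$. Both original gaps are at least $\gamma\epsilon_Q$, so neither cut is inside a finer block.

Each cut receives at most one addition per level. Additions from all levels finer than $Q$ therefore total at most $K\epsilon_Q/(4^R-1)\le\epsilon_Q$. Thus $J_Q$ now has diameter at most $25\epsilon_Q$. The coarsest level, of length $\epsilon$ say, has at most $\lceil(1/\epsilon+22)/24\rceil\le1/\epsilon$ jobs in $\mathcal F$. Hence all the gaps sum to at most four.

Multiply the gaps by $\omega=10^{-4}$ and set $\beta'_K=1/2$. The resulting qualities $\beta'$ lie in $[1/2,3/4]$ and have the gaps required by $\mathcal I(\beta,\bar\phi)$. Each block $J_Q$ has diameter at most $\epsilon_Q/400$. By (3), the new regret rate satisfies

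$$
L'\ge\omega\sum_{Q\in\mathcal F}\epsilon_Q(D_{j_Q}+D_{h_Q}). \tag{14}
$$

We use two feedback models. In both, ranks are assigned to labels uniformly at random, and expectations include this assignment. We use the bound $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ on the Bernoulli divergence, valid for $y\in[1/4,3/4]$.

*Arrival model.* All feedback is fair. Let $\nu_k(t)$ count the arrivals of item $k$, and put $m_Q=\epsilon_Q^{-2}$.

*Verification model.* Here $\mathcal F$ contains only jobs with $p_Q>0$. Put $\phi=\bar\phi/2$. In each maximal block, with least quality $\beta^0$, set

$$
\phi_k=\phi,\qquad q_k=\frac12-\frac{1-\phi}{\phi}(\beta'_k-\beta^0).
$$

Since $\epsilon_Q\le32\bar\phi$, we have $q_k\in[1/4,1/2]$. Feedback outside these blocks is fair. Let $\nu_k(t)$ count the verifications of item $k$, and put $m_Q=\bar\phi/\epsilon_Q^2$.

In this model all items of a block have the same displayed mean, which lies in $[1/2,3/4]$. For two of them with quality difference $v$, the divergence between their laws of $(X,F,Y)$ is at most $\frac{16}3v^2(1+1/\phi)\le16v^2/\bar\phi$. Conditional on either value of $Y$, it is at most $64v^2/\bar\phi$.

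In both models, only the counted observations distinguish two items of $J_Q$. Each contributes conditional divergence at most $1/(2500m_Q)$.

**Step 3: An undersampled block incurs regret.** Put

$$
\psi_Q(t)=\frac1{|J_Q|}\sum_{k\in J_Q}\mathbb P(\nu_k(t)>m_Q).
$$

**Lemma 7.** *In either model, for $Q\in\mathcal F$,*

$$
\epsilon_Q\,\mathbb ED_{j_Q}(t)\ge\frac{c_Q^\sharp\,(1-5\psi_Q(t))_+}{10\log_2K}.
$$

*Proof.* Suppose $j_Q$ is upper. The other case follows by reversing both ranks and positions, under which $N_{j,h}$ becomes $N_{K-j,K-h}$. Put $n=\lfloor|J_Q|/2\rfloor$. Let $B_k$ be the event that item $k$ is not among the $n$ highest displayed members of $J_Q$ at time $t$.

Take distinct $a,b\in J_Q$ and condition on the labels of all other items. Two equally likely assignments remain. Stop observing at time $t$, or when either counter first exceeds $m_Q$. In the latter case, record the label responsible but not the outcome. At most $2m_Q$ counted outcomes of these two items are observed. The chain rule and Pinsker's inequality bound the total variation distance between the two stopped experiments by $1/50$.

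Let $E_a$ and $E_b$ be the events that the respective counter stops the experiment, and let $E_0$ be the event that neither does. Exchanging the two assignments gives

$$
\mathbb P(E_a)\le\mathbb P(E_b)+\tfrac1{50},\qquad\mathbb P(B_a\cap E_0)\ge\mathbb P(B_b\cap E_0)-\tfrac1{50}.
$$

Consequently,

$$
\mathbb P(B_a)\ge\mathbb P(B_b)-2\mathbb P(\nu_b(t)>m_Q)-\tfrac1{25}.
$$

This also holds for $b=a$. Averaging over $b\in J_Q$ gives $\mathbb P(B_a)\ge\frac25(1-5\psi_Q)_+$.

Let $s$ count the items among the $d_Q$ best members of $J_Q$ for which $B_a$ occurs. Every $j\in\mathcal G_Q$ satisfies $j_Q\le j\le j_Q+n-d_Q$. We claim that $N_{j,j_Q}\ge s$.

This is immediate if all $s$ items are outside $A_j$. Otherwise, $A_j$ contains the $n$ highest displayed members of $J_Q$. Exactly $n-d_Q+s$ of these have rank greater than $j_Q$, so

$$
|A_j\cap[j_Q]|\le j-(n-d_Q+s)\le j_Q-s.
$$

Thus $D_{j_Q}\ge s\sum_{j\in\mathcal G_Q}w_j$. Take expectations and use (13). ∎

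**Step 4: The arrival term.** By (12), some class $\mathcal F$ has $\sum_{Q\in\mathcal F}c_Q^\sharp a'_Q\ge\mathcal E/(96R)$. Use the arrival model and put $t_Q=a'_Q/20\le T$. The total arrival rate of $J_Q$ is at most $|J_Q|\bar\alpha(J_Q)+D_{h_Q}$. By Markov's inequality,

$$
\psi_Q(t_Q)\le\frac1{20}+\frac{\epsilon_Q^2}{|J_Q|}\,\mathbb E\int_0^{t_Q}D_{h_Q}.
$$

If the last term exceeds $1/20$, Lemma 1(a) gives

$$
\epsilon_Q\,\mathbb E\int_0^{t_Q}D_{h_Q}\ge\frac{|J_Q|}{20\epsilon_Q}\ge\frac{c_Q^\sharp a'_Q}{20}.
$$

Otherwise $\psi_Q\le1/10$ throughout $[0,t_Q]$, and Lemma 7 gives $\epsilon_Q\mathbb E\int_0^{t_Q}D_{j_Q}\ge c_Q^\sharp a'_Q/(C\log K)$. Summing in (14) gives expected regret at least $\mathcal E/(C\log^2K)$.

**Step 5: The verification term.** Assume $\mathcal S>0$. By (12) and the triangle inequality, the jobs with $p_Q>0$ in some class form a family $\mathcal F$ for which

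$$
P_{\mathcal F}(\lambda)=\sum_{Q\in\mathcal F}\min\{p_Q,c_Q^\sharp/\lambda\}\qquad\text{satisfies}\qquad\|P_{\mathcal F}\|\ge\frac{\sqrt{\mathcal S}}{48R}.
$$

Use the verification model. Each item is in at most one block per level, and the thresholds $m_Q$ grow geometrically. Hence

$$
\bar\phi\sum_{Q\in\mathcal F}p_Q\psi_Q(t)\le\sum_k\mathbb E\sum_{Q\in\mathcal F:\,k\in J_Q}m_Q\mathbf 1\{\nu_k(t)>m_Q\}\le2\mu t.
$$

Put $\tau=\mu t/\bar\phi$. Since $c(1-x)_++\lambda px\ge\min\{c,\lambda p\}$ for $x\ge0$, every $\lambda>0$ satisfies

$$
\sum_{Q\in\mathcal F}c_Q^\sharp(1-5\psi_Q)_+\ge\lambda\big(P_{\mathcal F}(\lambda)-10\tau\big).
$$

As a function of $\tau$, the left side therefore lies above the region $\{(\tau,v):11\tau\le P_{\mathcal F}(v/\tau)\}$. This region has area $\|P_{\mathcal F}\|^2/242$, as in Lemma 2(b). It uses only $\tau\le\sum_Qp_Q$, and hence only $t\le T$. Lemma 7 and (14) give expected regret at least $\bar\phi\mathcal S/(C\mu\log^3K)$.

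In each model, some fixed labeling has at least the average regret. ∎

### A.5 Proof of Corollary 2

The lower bound is Theorem 3. For the upper bounds, let $\beta'$ have gaps at least $10^{-4}g_j$. Consider a job $Q'$ of $\beta'$, with rank set $I'$. Under $\beta$, this set has diameter at most $\min\{1,21\cdot10^4\epsilon_{Q'}\}$. Map $Q'$ to the cell $Q$ of length $\min\{1,4^8\epsilon_{Q'}\}$ containing $\beta_{\min I'}$. Then $I'\subseteq I_Q$.

The jobs mapped to one $Q$ have lengths comparable to $\epsilon_Q$, and they cover each rank at most $C$ times. Summing over them gives

$$
\sum|I'|\le C|I_Q|,\qquad\sum V(I')\le CV(I_Q),\qquad\sum\frac{V(I')}{\bar\alpha(I')}\le C\frac{V(I_Q)}{\bar\alpha(I_Q)}.
$$

For the last inequality, use the second one when $\bar\alpha(I')\ge\bar\alpha(I_Q)/2$. Otherwise use (4) and Lemma 1(a).

The last inequality gives $\mathcal E(\beta')\le C\mathcal E(\beta)$. The first two compare the functions $P$ pointwise up to a constant. Lemma 2(a) then gives $\mathcal S_{\bar\phi}(\beta')\le C\mathcal S_{4^8\bar\phi}(\beta)$. Apply Theorems 1 and 2 to $\beta'$. ∎

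### A.6 Necessity of the Logarithmic Factor

This argument adapts the lower-bound idea of Degenne et al. (2018). Take $K=2$, $\mu\ge1$, $\alpha_1\ge3/4$, $0<\alpha_2\le1/4$ and $0<g\le1/4$. All feedback is fair. Consider two instances in which the first label has quality $1/2$ and the second has quality $1/2-g$ or $1/2+g$. Both have $\mathcal E+\mathcal S/\mu\le C/g$.

Fix a policy, put $T=1/(\alpha_2g^2)$, and let $R_*$ be the larger of its two regrets. In the first instance, the second label receives at most $\alpha_2T+R_*/g$ arrivals in expectation. The divergence between the two experiments is thus at most $22(1+gR_*)$.

The Bretagnolle–Huber inequality states that $\mathbb P_1(B)+\mathbb P_2(B^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$. Apply it to the event that the second label is on top for at least half the time. This gives

$$
2R_*\ge\frac{e^{-22(1+gR_*)}}{8\alpha_2g},\qquad\text{and hence}\qquad R_*\ge\frac{\log(1/\alpha_2)-25}{23g}.\qquad∎
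$$
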